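# Equilibrium Selection by Vanishing Strategic Robustness in Aggregative Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategically robust player plans against an adversary who can alter the other players' inputs at a price $M$. We ask which Nash equilibrium such players reach when $M$ is large and there are several. We answer this for a class of deterministic coordination games. A scalar state accumulates inputs over $T$ periods, each player acts once, and at least two act per period. Each player tracks a bounded nondecreasing function of the terminal state and bears a bounded externality. For continuous data with limits at infinity, and all but countably many initial states, all Markov strategically robust equilibria converge to one large-population Nash equilibrium when $1\ll M\ll\sqrt T$. If costs are quasiconvex in the terminal state, all subgame-perfect ones do so when $1\ll M\ll T$. The limit is computed by sticky particles that move at the players' average minimax input. Without externalities, it maximizes a potential. If all players prefer a higher terminal state, it is the equilibrium that is *worst* for all of them. For a threshold game, we find the exact price, linear in $T$, at which the efficient outcome returns.

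## I. Introduction

Velasevic, Lanzetti, and Mazumdar [1] introduced strategically robust dynamic equilibria for players who doubt each other's feedback policies. Each player faces a fictitious adversary, who chooses the inputs of the others and pays for departing from their policies. A low price gives robust control, and a high price is meant to give back Nash play. In the experiments of [1], robustness can even improve welfare.

Coordination games, however, have several Nash equilibria, and some are better than others for everyone. *Which one comes back as robustness vanishes?* The question does not arise in [1], whose assumptions give a unique equilibrium. It arises as soon as the linear responses of that paper are allowed to saturate.

One might expect every strict equilibrium to survive an adversary who can barely move the state. We show that this is false over long horizons. The reason is a distinctive feature of [1]: the policies in the penalty are evaluated along the adversary's own trajectory. An adversary who nudges the state into the basin of another equilibrium therefore gets the rest of the journey for free. Players at the edge of a basin act as if they had no trust in the others, and their inputs determine where the edge lay one period earlier. Thus robust control decides which equilibrium is played, although play along that equilibrium is asymptotically Nash.

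> **Contributions.** We study scalar aggregative coordination games in which each player acts once.
> - We locate the basins of the strategically robust equilibria, with an explicit error bound, by a system of sticky particles. The bound covers all Markov equilibria, and all subgame-perfect equilibria if costs are quasiconvex in the terminal state.
> - For continuous data, we obtain a selection rule in the limit of long horizons and weak robustness. It picks the worst equilibrium when costs are all monotone in the same direction. Making high outcomes more attractive, without changing best responses, can only lower the selected outcome.
> - For a threshold game, we determine exactly when the efficient outcome can be sustained.

**Related work:** Strategic robustness originates in static games [3], [4], where it can improve coordination. The uniqueness and tractability results of [2], [5] rest on sufficiently strong robustness or risk aversion, or on linear quadratic structure. Robust mean field games are studied in [6], [7], under other forms of uncertainty. We know of no earlier result on selection by vanishing strategic robustness.

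The closest selection results use noise. In potential games, global games [8], [9] and vanishing common noise [11], [12] select an optimizer of the potential, and [11] identifies the selection with an entropy solution of a conservation law. A cost term that leaves best responses unchanged has no effect on these selections. Our rule agrees with them when that term is absent, and otherwise depends on it. Ui [10] shows that sufficiently ambiguous signals favor a safe action in static global games. Here there are no signals, and the effect persists as robustness vanishes.

We borrow front tracking, backward characteristics, and sticky particles from the theory of conservation laws [13]–[15], and a lattice argument from [16]. Unlike the classical particles, ours need not conserve momentum.

## II. Strategically robust equilibria in coordination games

There are $T$ periods and $n\ge2$ types. One player of each type acts in each period, so there are $N=nT$ players. With inputs $u_t^i\in\mathbb R$, the state obeys
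$$x_{t+1}=x_t+\frac1N\sum_{i=1}^n u_t^i,\qquad t=0,\dots,T-1 .$$
We call $y=x_T$ the *outcome*. A player of type $i$ who uses the input $u$ pays
$$c_i(u,y)=(u-F_i(y))^2+G_i(y).$$
The target $F_i:\mathbb R\to[0,1]$ is nondecreasing, and the externality $G_i:\mathbb R\to[0,L]$ is arbitrary.

Let $\bar F=\frac1n\sum_iF_i$. A *Nash outcome* is a solution of
$$y=x_0+\bar F(y).\tag{1}$$
These are the equilibria of the large-population game, in which players neglect their own effect on $y$. Type $i$ then plays $F_i(y)$ and pays $G_i(y)$. Affine $F_i$ and quadratic $G_i$ would give a linear quadratic game, in which (1) generically has one solution. With bounded targets it can have several.

**Example 1 (motivating).** Let $x_0=0$, and let a project succeed if $y\ge y_1$, where $0<y_1<1$. Take $F_i=\mathbf 1_{[y_1,\infty)}$ and $G_i=1-F_i$. A player pays $(u-1)^2$ after success and $u^2+1$ after failure. There are two Nash outcomes: everyone plays $1$ and pays $0$, or everyone plays $0$ and pays $1$.

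As in [1], a policy $\pi_t^i$ is a Borel function of the history $h=(x_0,\dots,x_t)$. It is *Markov* if it depends only on $x_t$. The robust cost of player $(t,i)$ at $h$ is
$$J_t^i(u;h)=\sup_d\Big\{c_i(u,x_T)-m\sum_{\substack{(r,j)\ne(t,i)\\ r\ge t}}\big(d_r^j-\pi_r^j(x_0,\dots,x_r)\big)^2\Big\}.$$
Here $m>0$, and the state is driven by $u$ and by the adversary's inputs $d_r^j\in\mathbb R$. The dynamics are deterministic, so input sequences serve the adversary as well as feedback policies.

**Definition 1 (equilibrium).** A profile $\pi$ is an *equilibrium* if $\pi_t^i(h)$ minimizes $J_t^i(\cdot\,;h)$ for every player and every history.

Since each player acts once, this is the subgame-perfect strategically robust dynamic equilibrium of [1].

**Remark 1 (level of robustness).** We measure trust by $M=mN$, the price of a unit mean-square deviation of the population. By Cauchy–Schwarz, an adversary who pays at most $P$ has
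$$\frac1N\sum|d_r^j-\pi_r^j|\le\sqrt{P/M}.\tag{2}$$
Against fixed inputs, the adversary therefore becomes powerless as $M\to\infty$, uniformly in $T$. The price of altering a single period is $M/T=mn$. We study the regime in which $M$ is large and $M/T$ is small.

## III. Existence, selection, and computation of equilibria

For an interval $I$, the *minimax input* of type $i$ is
$$a_i(I)=\arg\min_u\ \sup_{y\in I}c_i(u,y).$$
It is unique by strong convexity and lies in $[\inf_IF_i,\sup_IF_i]$.

Choose thresholds $y_1<\dots<y_K$. They cut $\mathbb R$ into intervals $I_0,\dots,I_K$, with each threshold assigned to either neighbor. Set $y_0=-\infty$ and $y_{K+1}=\infty$. Let $\eta$ bound the oscillation of every $F_i$ and $G_i$ on every $I_k$.

**Definition 2 (particle system).** Particles $\xi_1(\tau)\le\dots\le\xi_K(\tau)$ start at $\xi_k(0)=y_k$. A *cluster* is a maximal set $\{k,\dots,l\}$ of particles at one position. It moves to the left with speed
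$$v_{k,l}=\frac1n\sum_{i=1}^n a_i(I_{k-1}\cup\dots\cup I_l).$$
Clusters merge permanently when they meet.

Here $\tau$ represents the fraction of the horizon that remains. The motion is piecewise linear, with at most $K-1$ mergers, and does not involve $M$.

Our results hold in either of two cases, each with its own error $\theta$.

- **(a)** The equilibrium is Markov, and $\theta=M/\sqrt T$.
- **(b)** The equilibrium is arbitrary, every $c_i(u,\cdot)$ with $u\in[0,1]$ is quasiconvex, and $\theta=\sqrt{M/T}$.

**Theorem 1 (existence and basins).** *A Markov equilibrium exists whenever $m\le1/2$, and in particular whenever $M\le T$. There is a constant $C$, depending only on $L$, with the following property. Let $1\le M\le T$ and*
$$\varepsilon=C\big(\sqrt\eta+K/\sqrt M+\theta\big).$$
*In case (a) or (b), the equilibrium outcome satisfies, for every $k$,*
$$x_0\le\xi_k(1)-\varepsilon\ \Longrightarrow\ x_T<y_k,\qquad x_0\ge\xi_k(1)+\varepsilon\ \Longrightarrow\ x_T>y_k .$$

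Suppose, for instance, that costs depend only on whether one threshold is reached, so that $K=1$ and $\eta=0$. Up to the error $\varepsilon$, the threshold is then reached exactly when a population of minimax players would reach it. For continuous costs, we refine the partition.

**Theorem 2 (selection).** *Let all $F_i$ and $G_i$ be continuous, with limits at $\pm\infty$. There is a nondecreasing function $Y$, with $Y(x_0)$ a Nash outcome for every $x_0$, such that the following holds at every continuity point $x_0$ of $Y$.*

*Take any sequence of games with these costs, and equilibria as in (a) or (b), such that $M\to\infty$ and $\theta\to0$. Then $x_T\to Y(x_0)$. Along the equilibrium path, uniformly over players, inputs converge to $F_i(Y(x_0))$, and both realized and robust costs converge to $G_i(Y(x_0))$. Moreover:*

1. *If every $c_i(u,\cdot)$ with $u\in[0,1]$ is nonincreasing, then $Y(x_0)$ is the least Nash outcome. If every one is nondecreasing, it is the greatest. In both cases it is the worst Nash outcome for every player.*
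2. *If every $G_i=0$, then $Y(x_0)$ maximizes $\Psi(y)=\int_0^y\bar F-\frac12(y-x_0)^2$.*
3. *If $\tilde G_i$ satisfies the same assumptions and every $\tilde G_i-G_i$ is nonincreasing, then $\tilde Y(x_0)\le Y(x_0)$.*

The costs in items 1 and 2 fall under case (b). For identical players, $\Psi$ is the potential of the game on symmetric profiles. Item 3 says that a reward for high outcomes, paid regardless of one's own input, can only backfire. The reward makes low outcomes more frightening, and players respond to the outcomes they fear.

The range $M\ll T$ in case (b) cannot be enlarged in order of magnitude.

**Proposition 3 (exact threshold).** *In Example 1 with $m<1/2$, the project succeeds in some equilibrium if and only if*
$$M\ \ge\ \frac{2(1-1/n)}{(1-y_1)^2}\,T .$$

**Example 2 (motivating, continued).** Take $N=10^4$, $y_1=0.1$, and $M=100$. If all inputs are fixed at $1$, the adversary must pay more than $81$ to inflict a loss of $2$. Success is an equilibrium when the players are spread over $40$ periods. When they are spread over $50$, the project fails in every equilibrium.

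The proofs use the scalar state, the single move per player, and the adversary's ability to offset one player's input through another player in the same period. We make no claim without these features. Without quasiconvexity, we leave open both history-dependent equilibria and the range $\sqrt T\lesssim M\ll T$.

## IV. Proofs

Throughout, $C$ denotes constants that depend only on $L$, and
$$\mu=\frac MT,\qquad \nu=\frac m{n-1},\qquad b=1+\sqrt{1+L},\qquad D=2(b+1)^2+L .$$
Note that $\nu\le1/2$ and $\nu n^2\le2\mu$. We write $\bar\pi_t=\frac1n\sum_i\pi_t^i$.

### A. Proof of Theorem 1

We first bound a player's input in terms of the outcomes its adversary can reach. We then track those outcomes by backward induction.

#### 1) The stage game

Fix the later policies, a history at time $t$, and a type $i$. The cheapest way to shift the state is to spread the deviation equally. Moving $x_{r+1}$ by $\delta$ from its nominal value thus costs $\mu T^2\delta^2$ if $r>t$, and $\nu N^2\delta^2\le2\mu T^2\delta^2$ if $r=t$.

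Let $V(u,z')$ be the supremum of $c_i(u,x_T)$ minus the penalties after period $t$, given $x_{t+1}=z'$. Set
$$W(u,z)=\sup_{z'}\{V(u,z')-\nu N^2(z'-z)^2\}.$$
The robust cost is $J(u)=W\big(u,\,x_t+\frac1N(u+\sum_{j\ne i}\pi_t^j)\big)$.

The function $W-u^2+\nu N^2z^2$ is finite and is a supremum of affine functions of $(u,z)$. Hence $W$ is continuous, and both $W(u,z)-u^2$ and $J(u)-(1-\nu)u^2$ are convex in $u$. Also $J(u)\ge\operatorname{dist}(u,[0,1])^2$ and $J(0)\le1+L$. The best response is therefore unique, lies in $[-b,b]$, and is continuous in the other inputs. Brouwer's theorem gives a stage equilibrium.

If the later policies are Markov, $W$ does not depend on the history. The stage equilibria then form a compact-valued correspondence in $x_t$ with closed graph, which has a Borel selection. Backward induction proves existence.

Now fix an equilibrium and assume $1\le M\le T$. For $|u|\le b$ we have $0\le c_i\le D$, so penalties above $D$ can be ignored in all suprema. Expanding the square in $W$ gives
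$$|W(u,z+\delta/N)-W(u,z)|\le2\sqrt{\nu D}\,|\delta|+\nu\delta^2,\qquad |u|\le b.\tag{3}$$

Call an outcome *reachable at price $P$* if the adversary can produce it with penalty at most $P$ when the player uses its equilibrium input. Call it *plausible* if it is reachable at price $D$. Let $z$ be the equilibrium next state and put $w(u)=W(u,z)$. For $|u|\le b$,
$$w(u)=\sup\{c_i(u,y)-P:\ y\text{ is reachable at price }P\le D\}.\tag{4}$$
The minimizer $u^*$ of $w$ lies between the infimum and the supremum of $F_i$ over plausible outcomes. In particular, $u^*\in[0,1]$.

**Lemma 4 (no player is pivotal).** $|\pi_t^i-u^*|\le4\sqrt{\nu D}\le C\sqrt\mu$.

*Proof.* Put $\delta=u^*-\pi_t^i$. Strong convexity, optimality of $\pi_t^i$, and (3) give
$$w(u^*)+\delta^2\le w(\pi_t^i)\le W(u^*,z+\delta/N)\le w(u^*)+2\sqrt{\nu D}|\delta|+\nu\delta^2 .$$
Now use $\nu\le1/2$. ∎

**Lemma 5 (intermediate outcomes).** *Let $y'\le y\le y''$, where $y'$ and $y''$ are reachable at price $P$. Then $w(u)\ge c_i(u,y)-P-C\theta^2$ for all $u\in[0,1]$.*

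*Proof.* In case (b), this follows from quasiconvexity. In case (a), we show that $y$ is reachable at price $P+CM\mu=P+C\theta^2$. Let $f_r(x)=x+\bar\pi_r(x)/T$.

First, the policies have small jumps. Let $|x-x'|\le\sqrt\mu/T$ and $\Delta=|\bar\pi_r(x)-\bar\pi_r(x')|\le2b$. The nominal next states differ by at most $(\sqrt\mu+\Delta)/T$. By (3), each type's functions $w$ at $x$ and at $x'$ differ on $[0,1]$ by at most $e=C\sqrt\mu(\sqrt\mu+\Delta)$. By strong convexity, their minimizers differ by at most $\sqrt e$. Lemma 4 gives $\Delta\le\sqrt e+C\sqrt\mu$, and hence $\Delta\le C\sqrt\mu$.

On a grid of spacing $\sqrt\mu/T$, consecutive values of $f_r$ therefore differ by at most $C\sqrt\mu/T$. These values are unbounded in both directions. Working backward from $\chi_T=y$, we can thus choose $\chi_{T-1},\dots,\chi_t$ with
$$|\chi_{r+1}-f_r(\chi_r)|\le C\sqrt\mu/T .$$
Following any final segment of $\chi$ costs at most $CT\mu^2=CM\mu$. Moreover, $|\chi_{r+1}-\chi_r|\le C/T$.

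Suppose $x_t\le\chi_t$; the other case is symmetric and uses $y'$. Let $(x_r)$ be a trajectory that reaches $y''$ at price $P$. Since $x_T\ge\chi_T$, there is an $r$ with $x_r\le\chi_r$ and $x_{r+1}\ge\chi_{r+1}$. Follow $x$ up to time $r$, move to $\chi_{r+1}$, and then follow $\chi$.

If $\chi_{r+1}\ge f_r(x_r)$, the connecting step costs no more than the step it replaces. Otherwise
$$0<f_r(x_r)-\chi_{r+1}\le\chi_r+b/T-\chi_{r+1}\le C/T,$$
so the step costs at most $C\mu\le CM\mu$. ∎

**Lemma 6 (hedging).** *Let $k\le l$ and $I=I_{k-1}\cup\dots\cup I_l$. Suppose that some $y^0<y_k$ is reachable at price $2b^2\mu$, and that every plausible outcome is less than $y_{l+1}$. Then*
$$\pi_t^i\le a_i(I)+\sigma,\qquad\text{where }\sigma=C(\theta+\sqrt\eta).$$

*Proof.* Write $a=a_i(I)$ and $u=u^*$. Since $\mu\le\theta^2$, Lemma 4 reduces the task to bounding $u-a$ when $u>a$. We claim that every $y$ reachable at a price $P\le D$ satisfies
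$$c_i(a,y)-P\le w(u)-(u-a)^2+C(\theta^2+\eta).\tag{5}$$

If $F_i(y)\le a$, then $c_i(u,y)\ge c_i(a,y)+(u-a)^2$, and (5) follows from (4).

Otherwise $F_i(y)>a\ge\inf_IF_i$ and $y<y_{l+1}$, so $y\in I$. Take $s$ with $a<s<\min\{u,F_i(y)\}$. Because $a$ is the unique minimax input, some $\hat y\in I$ has
$$c_i(s,\hat y)>\sup_I c_i(a,\cdot).$$
In particular $c_i(s,\hat y)>c_i(a,\hat y)$, which forces $F_i(\hat y)<s$. It follows that $\hat y<y$ and
$$c_i(u,\hat y)\ge c_i(s,\hat y)+(u-s)^2>c_i(a,y)+(u-s)^2 .$$

If $\hat y\ge y^0$, apply Lemma 5 to $y^0\le\hat y\le y$. If $\hat y<y^0$, both points lie in $I_{k-1}$, so their costs differ by at most $3\eta$. Either way,
$$w(u)\ge c_i(u,\hat y)-P-C(\theta^2+\eta).$$
Letting $s\downarrow a$ proves (5).

Taking the supremum in (5) and using $w(u)\le w(a)$ gives $(u-a)^2\le C(\theta^2+\eta)$. ∎

#### 2) The particle system

Definition 2 makes sense from any ordered initial positions, with the speeds $v_{k,l}$ unchanged.

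**Lemma 7 (comparison).** *Let every $\tilde G_i-G_i$ be nonincreasing, possibly zero. Let $\xi$ and $\tilde\xi$ be particle trajectories for $G$ and $\tilde G$ on the same partition, from any ordered initial positions. Then $\max_k(\xi_k-\tilde\xi_k)$ is nonincreasing in $\tau$.*

*Proof.* The maximum is continuous and piecewise linear. Let $j$ attain it, with clusters $\{k,\dots,l\}$ in $\xi$ and $\{\tilde k,\dots,\tilde l\}$ in $\tilde\xi$. Maximality forces $\tilde\xi_k=\tilde\xi_j$ and $\xi_{\tilde l}=\xi_j$. Hence $\tilde k\le k$ and $\tilde l\le l$.

Let $I$ and $\tilde I$ be the intervals that define the two speeds. It suffices to prove $\tilde a_i(\tilde I)\le a_i(I)$. For $u>s$, we claim that
$$\sup_{\tilde I}\tilde c_i(s,\cdot)+\sup_Ic_i(u,\cdot)\le\sup_{\tilde I}\tilde c_i(u,\cdot)+\sup_Ic_i(s,\cdot).$$
Take $\tilde y\in\tilde I$ and $y\in I$, and consider $\tilde c_i(s,\tilde y)+c_i(u,y)$.

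- If $\tilde y\le y$, this sum is at most $\tilde c_i(u,\tilde y)+c_i(s,y)$, because $F_i$ is nondecreasing.
- If $\tilde y>y$, both points lie in $I\cap\tilde I$. The sum is at most $\tilde c_i(u,y)+c_i(s,\tilde y)$, because $\tilde G_i-G_i$ is nonincreasing.

This proves the claim. If $u=\tilde a_i(\tilde I)$ exceeded $s=a_i(I)$, the claim would contradict uniqueness of the two minimizers. ∎

#### 3) Backward induction

*Step 1: Barriers.* Let $\gamma=\sqrt{D/M}+b/T\le C/\sqrt M$. To *snap* a configuration, repeatedly find two adjacent clusters less than $\gamma$ apart and move the upper one onto the lower one.

Let $\zeta(T)$ be the snapped configuration $(y_1,\dots,y_K)$. Obtain $\zeta(t)$ from $\zeta(t+1)$ by moving each cluster $\{k,\dots,l\}$ to the left by $(v_{k,l}+\sigma)/T$ and then snapping.

Speeds lie in $[0,1]$ and $\gamma>1/T$, so no collision occurs during a move. Each move is therefore a run of the particle system for time $1/T$, followed by a translation by $-\sigma/T$. Snapping makes at most $K-1$ mergers in total, and each shifts particles by less than $\gamma$. Lemma 7 yields
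$$\zeta_k(0)\ge\xi_k(1)-\sigma-(K-1)\gamma.\tag{6}$$

*Step 2: Invariance.* We prove, for every $k$ and every history, that
$$x_t<\zeta_k(t)\quad\Longrightarrow\quad\bar\pi_t/T\le\zeta_k(t+1)-\zeta_k(t).\tag{7}$$
In words, a positive gap $\zeta_k(t)-x_t$ can shrink only through the adversary's deviations.

Assume (7) at all times after $t$, and let $x_t<\zeta_k(t)$. Particles that share a position at $t+1$ also share one at $t$. We may thus assume that $k$ is the lowest member of its cluster $\{k,\dots,l\}$ in $\zeta(t+1)$. We check the two hypotheses of Lemma 6 for each type.

First, the adversary can make $x_{t+1}=x_t<\zeta_k(t+1)$ at a cost of at most $\nu n^2b^2\le2b^2\mu$. If it never deviates again, (7) gives $x_T<\zeta_k(T)\le y_k$.

The second hypothesis is trivial if $l=K$. If $l<K$, the nominal next state lies more than $\gamma-b/T=\sqrt{D/M}$ below $\zeta_{l+1}(t+1)$. By (2) and (7), an adversary who pays at most $D$ cannot close this gap. All plausible outcomes are therefore less than $y_{l+1}$.

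Averaging Lemma 6 over types gives $\bar\pi_t\le v_{k,l}+\sigma$, which implies (7).

*Step 3: Conclusion.* Let $x_0\le\xi_k(1)-\sigma-K\gamma$. By (6), the initial gap is at least $\gamma$. By (2) and (7),
$$\text{every trajectory from }x_0\text{ with total penalty at most }D\text{ ends below }y_k.\tag{8}$$
This includes the equilibrium trajectory and proves the first implication.

For the second, apply the reflection $u\mapsto1-u$, $x_t\mapsto t/T-x_t$. It replaces $F_i(y)$ by $1-F_i(1-y)$ and $G_i(y)$ by $G_i(1-y)$, and it preserves all hypotheses. It maps the particles to $1-\tau-\xi_k(\tau)$, in reverse order. ∎

### B. Proof of Theorem 2

Suppose $\xi_k(\tau)<\xi_{k+1}(\tau)$. Then, up to time $\tau$, particle $k$ has always been the top of its cluster and particle $k+1$ the bottom of its own. Since $a_i(I)\in[\inf_IF_i,\sup_IF_i]$,
$$\xi_k(\tau)\ge y_k-\tau\sup_{I_k}\bar F,\qquad \xi_{k+1}(\tau)\le y_{k+1}-\tau\inf_{I_k}\bar F.\tag{9}$$
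The first bound also holds for $k=K$, and the second for $k=0$.

*Step 1: The limit.* Use the thresholds $2^{-j}\mathbb Z\cap[-j,j]$, whose oscillations $\eta_j$ tend to zero. For $|x|\le j-2$, define
$$Y_j(x)=\max\{y_k:\xi_k(1)\le x\}.$$
These functions are nondecreasing. They are locally bounded uniformly in $j$, because $y_k-1\le\xi_k(1)\le y_k$. By Helly's selection theorem, a subsequence converges pointwise to a nondecreasing function $Y$. By (9),
$$|Y_j(x)-x-\bar F(Y_j(x))|\le2^{-j}+\eta_j,$$
so $Y(x)$ is a Nash outcome from $x$.

Fix $\delta>0$ and a large $j$. Along the sequence of games, eventually $\varepsilon<\delta$. By (8) and its reflection, every trajectory from $x_0$ with penalty at most $D$ then ends in
$$[\,Y_j(x_0-\delta),\ Y_j(x_0+\delta)+2^{-j}\,].$$
These endpoints include all plausible outcomes of all players on the equilibrium path. Let $j\to\infty$ along the subsequence, and then let $\delta\to0$. At a continuity point, all these outcomes converge uniformly to $Y(x_0)$. Lemma 4 and (4) give the convergence of inputs and costs.

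In particular, the games determine $Y$ at its continuity points. It is thus independent of the subsequence there, and compatible with the reflection.

*Step 2: Monotone costs.* If the costs are nonincreasing in $y$, then $a_i(I)=\inf_IF_i$. Particle $k$ never moves faster than $\bar F(y_k)$, so $\xi_k(1)\ge y_k-\bar F(y_k)$.

Let $y$ be any Nash outcome from $x_0$, and let $x<x_0$. Thresholds close to $y$ have $\xi_k(1)>x$, so $Y(x)\le y$. Letting $x\uparrow x_0$ gives $Y(x_0)\le y$. The least outcome is the worst one, because $G_i=\min_{u\in[0,1]}c_i(u,\cdot)$ is nonincreasing. Reflection gives the other half of item 1.

*Step 3: No externalities.* Let $G_i=0$ and $\varphi_p=\bar F(y_p)$. Then $v_{p,q}=\frac12(\varphi_{p-1}+\varphi_{q+1})$. Write $Y=Y(x_0)$, and let $y>Y$ be a Nash outcome. Take $y_k=Y_j(x_0)$ and a threshold $y_l$ nearest to $y$.

Particle $k+1$ is the bottom of its cluster up to time $1$. So at each time, $\{k+1,\dots,l\}$ splits into blocks $\{p,\dots,q\}$, each of which is a cluster or an initial part of one. Such a block has speed at least $\frac12(\varphi_{p-1}+\varphi_q)$.

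Give particle $r$ the mass $\varphi_r-\varphi_{r-1}$. Summed over the blocks, mass times speed is at least $\frac12(\varphi_l^2-\varphi_k^2)$. All these particles end to the right of $x_0$, so
$$\sum_{r=k+1}^l(y_r-x_0)(\varphi_r-\varphi_{r-1})\ge\tfrac12(\varphi_l^2-\varphi_k^2).$$
In the limit,
$$\int_Y^y(z-x_0)\,d\bar F(z)\ge\tfrac12\big(\bar F(y)^2-\bar F(Y)^2\big).$$
Integrating by parts and using (1) at both endpoints gives $\Psi(y)\le\Psi(Y)$. Reflection handles Nash outcomes $y<Y$. The maximum of $\Psi$ is attained at a critical point, which is a Nash outcome. This proves item 2.

*Step 4: Changing the externality.* Lemma 7 gives $\xi\le\tilde\xi$, and hence $\tilde Y_j\le Y_j$. So $\tilde Y\le Y$ at common continuity points. Approaching $x_0$ from above through such points proves item 3. ∎

### C. Proof of Proposition 3

Put $\alpha=\nu n^2$. The stated condition is equivalent to $\alpha(1-y_1)^2\ge2$.

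*Sufficiency.* Prescribe the input $1$ whenever $x_t\ge y_1t/T$. At all other states, choose Markov stage equilibria backward in time, as in Section IV-A.

Consider a player at such a state $x_t\ge y_1t/T$ who plays $1$. To cause failure, its adversary must take the state below the line $y_1r/T$. Suppose this first happens after $q\ge1$ periods. The $qn-1$ other players in those periods then fall short by more than $qn(1-y_1)$ in total. The penalty is at least
$$m\frac{(qn)^2}{qn-1}(1-y_1)^2\ge\alpha(1-y_1)^2\ge2 .$$
Failure costs the player $2$, so its robust cost is $0$, which is the least possible. The profile is an equilibrium, and the project succeeds.

*Necessity.* Let $v=\max\{0,1-\sqrt{2/\alpha}\}$ and $g_t=y_1-v(1-t/T)$. We show by backward induction that, in every equilibrium, $x_t<g_t$ implies $x_{t+1}<g_{t+1}$. If the condition fails, then $v<y_1$ and $x_0<g_0$, so the project fails.

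Suppose instead that $x_t<g_t$ and $x_{t+1}\ge g_{t+1}$. The largest input $u$ in period $t$ then satisfies $u\ge\bar\pi_t>v\ge0$. For the player who uses it, let $P(s)$ be the infimum of the penalties that cause failure when it plays $s$. By the induction hypothesis, any next state below $g_{t+1}$ causes failure. Therefore
$$P(u)\le\nu N^2(x_{t+1}-g_{t+1})^2<\alpha(u-v)^2.\tag{10}$$

The function $\sqrt{P(s)}$ is $\sqrt\nu$-Lipschitz, being an infimum of functions $\sqrt{\nu(s-s')^2+p}$ with $p\ge0$. Also
$$J(s)\le\max\{s^2+1-P(s),\ (s-1)^2\}.$$
Equality holds at $s=u$. Indeed, either success occurs without any deviation, or $P(u)=0$ and the first term is the larger.

Now lower $u$ by a small $\delta>0$. The first term changes by at most $-2(u-\sqrt{\nu P(u)})\delta+\delta^2$. This is negative, because (10) gives $\sqrt{\nu P(u)}\le\nu nu\le2mu<u$.

If $u>1$, the second term decreases as well. If $u\le1$, then (10) gives $P(u)<\alpha(1-v)^2u^2\le2u$, so the second term is strictly below the first near $u$. In both cases $J$ decreases, which contradicts optimality. ∎

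## V. Example: a saturated linear quadratic game

The particle system can be solved in closed form for a game that is linear quadratic until its target saturates. For $\kappa>1$ and $q\ge0$, give every type
$$F(y)=\min\{1,\max\{0,\kappa y\}\},\qquad G(y)=q\,(1-F(y))^2 .$$
The cost is convex in $F(y)$, so case (b) applies.

For $-(1-1/\kappa)<x_0<0$, there are three Nash outcomes. In the lowest, nobody contributes and everyone pays $q$. In the highest, everyone contributes $1$ and pays nothing. The set of Nash outcomes does not depend on $q$.

#### 1) The selected equilibrium

Partition $[0,1/\kappa]$ with mesh $\delta$. Each cluster is subject to both bounds in (9), one from each of its ends. Hence all particles lie within $\delta$ of $0$ at time $\tau=1/\kappa$. By Lemma 7, they then stay within $\delta$ of a single cluster that starts at $0$ and moves with speed
$$a(\mathbb R)=\arg\min_u\max\{u^2+q,(u-1)^2\}=\tfrac12\max\{1-q,0\}.$$
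Letting $\delta\to0$, the highest outcome is selected for $x_0>x^*$ and the lowest for $x_0<x^*$, where
$$x^*=-\frac12\Big(1-\frac1\kappa\Big)\max\{1-q,0\}.$$

#### 2) Higher stakes defeat coordination

At $q=0$, the boundary $x^*$ bisects the region of multiplicity, as the potential prescribes. Raising $q$ increases the benefit of coordinating and shrinks the set of initial states from which the players do so. Once $q\ge1$, they reach the worst equilibrium throughout that region. The selection then costs each player $q$, although the gap between robust and realized costs tends to zero.
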